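# Monotone factorization of the Mallows and generalized Mallows models for matchings

Claude

*Autonomous unpublished manuscript*

Under the Kendall's-τ and Cayley distances, the distance decomposition vector of a Generalized Mallows Model has independent terms. Under the Hamming distance it does not, and we ask whether its terms are at least nondecreasing functions of independent factors. For large $n$ and dispersion parameters $\theta_j\le(1-\kappa)\log n$, with $\kappa\in(0,1)$ fixed, the answer has a sharp threshold at $\sum_j e^{-\theta_j}=n$. If this sum is at most $(1-\delta)n$, where $\delta\ge 2/(\kappa\log n)$, we construct an exact representation with $n+\lceil1/\delta\rceil+4$ factors. If it is at least $n+5$, no number of factors suffices. For bounded parameters we show that $(1-o(1))n$ factors are necessary. We also prove a quadratic correlation inequality and deduce that, for every $n\ge3$, the Mallows Model with $\theta\le1/(6n)$ is not even a limit of such representations.

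Keywords: correlation inequality; factorization; Generalized Mallows Model; Hamming; matching; positive association

## 1. Introduction

Permutations can represent both rankings and matchings, and distance-based models are a standard tool for either kind of data. In the Mallows Model (MM), probability depends exponentially on the distance to a central permutation [3,13]. The Generalized Mallows Model (GMM) writes this distance as a sum of terms and gives each term its own dispersion parameter [6]. For the Kendall's-τ and Cayley distances the terms are independent, and much of the theory rests on this fact.

Irurozki, Calvo and Lozano [11] introduced the GMM under the Hamming distance as a model for matchings. Its terms $H_1,\dots,H_n$ indicate which items are wrongly matched. These authors point out that the terms are dependent, so that the model does not factorize, and they develop their algorithms by other means. This leaves open how far the model is from a factorized one.

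In this paper we allow latent factors. Since every discrete distribution is a function of a single uniform variable, some restriction is needed. We keep the monotonicity of the ranking models: each factor is an independent source of noise, and more noise never repairs an error. A factor may affect any number of items in any nondecreasing way. We call such a representation of $(H_1,\dots,H_n)$ a *monotone factorization*.

The relevant quantity turns out to be $\Lambda=\sum_j e^{-\theta_j}$. Fix $\kappa\in(0,1)$, let $n$ be large and let $\max_j\theta_j\le(1-\kappa)\log n$. We show that no monotone factorization exists if $\Lambda\ge n+5$. If $\Lambda\le(1-\delta)n$ with $\delta\ge2/(\kappa\log n)$, we construct one with $n+\lceil1/\delta\rceil+4$ factors. For bounded parameters this number is asymptotically optimal. In particular, the MM with a fixed $\theta$ has a monotone factorization for all large $n$ exactly when $\theta>0$.

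The closest earlier work concerns uniform permutations, that is, $\theta=0$. By Harris' inequality [10], a monotone factorization implies *positive association* [4]: any two nondecreasing functions have nonnegative covariance. Fishburn, Doyle and Shepp [5] proved that the fixed points of a uniform permutation are positively associated. Answering a question of Steif, Kahn [12] showed that for $n=3$ they are nevertheless not increasing functions of finitely many independent bits. Gladkov [8] showed that this same law is not a limit of such laws. We extend his conclusion to every $n\ge3$ and every $\theta\le1/(6n)$.

On the positive side, the standard sufficient condition is the FKG lattice condition [7,12]. The Hamming GMM violates it for all parameters when $n\ge3$, because a matching can have two errors but not one. The limit law of the number of fixed points under the MM is known [2], but we know of no earlier study of monotone factorization for nonzero dispersion parameters.

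Section 2 collects definitions and preliminary results. Section 3 gives the obstructions and Section 4 the construction. Section 5 bounds the number of factors from below, and Section 6 concludes.

## 2. Fixed points: Basic definitions and preliminary results

By invariance we take the identity as the central matching. Let $H_j(\sigma)=\mathbb 1_{\sigma(j)\ne j}$ for $j\in[n]=\{1,\dots,n\}$. The GMM with parameters $\theta_1,\dots,\theta_n\in\mathbb R$ gives $\sigma$ the probability $\exp(-\sum_j\theta_jH_j(\sigma))/\psi$. The MM is the case in which all $\theta_j$ equal $\theta$.

We identify $(H_1,\dots,H_n)$ with the set $U$ of unfixed points, and write
$$x_j=e^{-\theta_j},\qquad x_V=\prod_{j\in V}x_j,\qquad \Lambda=\sum_jx_j .$$
If $S(k)$ is the number of derangements of $k$ items, then
$$P(U=V)=S(|V|)\,x_V/\psi. \tag{2.1}$$
Given $U$, the matching is a uniform derangement of $U$.

Throughout, $\kappa\in(0,1)$ is fixed, and "$n$ large" means $n\ge n_0(\kappa)$ unless stated otherwise. Several results assume that
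$$\max_j\theta_j\le(1-\kappa)\log n,\qquad\text{that is,}\qquad \min_jx_j\ge n^{\kappa-1}. \tag{2.2}$$

### 2.1. Results on derangements

We use the classical facts $S(0)=1$, $S(1)=0$, $S(k+1)=kS(k)+kS(k-1)$, and $k!/3\le S(k)\le k!/2$ for $k\ge2$. We also use the integral form of the inclusion-exclusion formula,
$$S(k)=\int_{-1}^\infty t^ke^{-t-1}\,dt. \tag{2.3}$$

### 2.2. Monotone factorizations

**Definition 1.** A random subset of $[n]$ has a *monotone factorization with $d$ factors* if it has the law of $\Phi(\omega)$, where $\omega$ is uniform on $(0,1)^d$, $\Phi$ is measurable, and $\Phi(\omega)\subseteq\Phi(\omega')$ whenever $\omega\le\omega'$ coordinatewise.

Arbitrary independent real factors reduce to uniform ones through their quantile functions.

We will compute covariances one factor at a time. Fix an ordering of the coordinates, and let $J$ be the set of coordinates preceding $v$. Let $u<u'$ be the ordered values of two further independent uniform variables. For a bounded measurable $f$, put
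$$\partial_vf=E\big[f(\omega|_{\omega_v=u'})-f(\omega|_{\omega_v=u})\ \big|\ u,u',\omega_J\big].$$
Martingale increments are orthogonal, and $\operatorname{Cov}(X,Y)=\frac12E[(X-X')(Y-Y')]$ for an independent copy $(X',Y')$. Hence
$$\operatorname{Cov}(f,g)=\frac12\sum_{v=1}^dE[\partial_vf\,\partial_vg]. \tag{2.4}$$
If $f$ is nondecreasing then $\partial_vf\ge0$, so Equation (2.4) contains Harris' inequality.

*Rankings and matchings.* Under the Kendall's-τ distance, each of the $n-1$ terms of the inversion vector is a nondecreasing function of its own factor. Definition 1 asks much less of the Hamming model, since the factors may be shared and their number is not limited.

### 2.3. Marginal probabilities

For $I\subseteq[n]$, let $P_I$, $E_I$ and $\psi_I$ refer to the GMM on the items of $I$, and define
$$a_I=E_I\Big[|U|+\sum_{j\in I\setminus U}x_j\Big].$$

**Lemma 1.** *For $i\notin I$,*
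$$P_{I\cup\{i\}}(i\notin U)=\frac{\psi_I}{\psi_{I\cup\{i\}}}=\frac1{1+x_ia_I}. \tag{2.5}$$
*If $\sum_{j\ne i}x_j>a_{[n]\setminus\{i\}}$ for some $i$, then $U$ is not positively associated.*

**Proof.** The recursion for $S$ gives
$$\psi_{I\cup\{i\}}-\psi_I=x_i\sum_{V\subseteq I}S(|V|+1)x_V=x_i\sum_{V\subseteq I}S(|V|)x_V\Big(|V|+\sum_{j\in I\setminus V}x_j\Big),$$
which proves (2.5).

The events $\{i\notin U\}$ and $\{|U\setminus\{i\}|\le1\}$ are decreasing. The second has probability $(1+x_i\sum_{j\ne i}x_j)/\psi$, and their intersection has probability $1/\psi$. By (2.5), they are negatively correlated under the stated condition. □

**Lemma 2.** *Assume (2.2) and let $n$ be large. Then $a_I\ge n/4$ if $|I|\ge n-3$, and $a_I\le n+3$ if $|I|=n-1$.*

**Proof.** Let $|I|\ge n-3$ and $w_k=\psi_IP_I(|U|=k)$. For $2\le k\le n/2$ we have $S(k+1)\ge\frac23(k+1)S(k)$, so
$$w_{k+1}\ge\tfrac23(|I|-k)\,n^{\kappa-1}w_k\ge2w_k .$$
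Also $w_0+w_1=1\le w_2$. By induction, $w_0+\dots+w_k\le 2w_k\le w_{k+1}$ in this range. Therefore $P_I(|U|>n/2)\ge1/2$ and $a_I\ge n/4$.

Equation (2.5) now gives
$$x_jP_I(j\notin U)\le4/n\qquad(j\in I,\ |I|\ge n-2). \tag{2.6}$$
For $|I|=n-1$ it follows that $a_I\le(n-1)+4$. □

## 3. Obstructions to factorization

Positive association cannot exclude the uniform distribution, by [5]. We therefore start with a further necessary condition. Its proof uses the coordinate-by-coordinate method of Harris [10] and Gladkov [8]; see also [9].

**Theorem 1.** *Every random set $U\subseteq[n]$ with a monotone factorization satisfies*
$$\sum_{|V|=2}P(U=V)\,P(V\not\subseteq U)\ \le\ P(|U|\le1)\;E(|U|-1)_+ . \tag{3.1}$$

**Proof.** For a pair $V$ let $f_V=\mathbb 1_{U=V}$ and $g_V=\mathbb 1_{V\subseteq U}$. Let $f=\mathbb 1_{|U|\ge2}$ and $g=(|U|-1)_+$. The left side of (3.1) is $\sum_V\operatorname{Cov}(f_V,g_V)$, and the right side is $\operatorname{Cov}(f,g)$.

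For every family $\mathcal G$ of pairs, $f-\sum_{V\in\mathcal G}f_V$ is nondecreasing in $U$. Maximizing over $\mathcal G$ gives $\sum_V(\partial_vf_V)_+\le\partial_vf$.

Both $g_V$ and $g-g_V$ are nondecreasing, because an enlargement of $U$ that raises $g_V$ also raises $g$ by at least one. Thus $0\le\partial_vg_V\le\partial_vg$, and so
$$\sum_V\partial_vf_V\,\partial_vg_V\le\partial_vf\,\partial_vg .$$
Equation (2.4) completes the proof. □

When $n=3$ and $U$ is never a singleton, (3.1) reduces to the three-event inequality of [8].

### 3.1. Mallows model

**Theorem 2.** *Let $n\ge3$ and $\theta\le1/(6n)$. Under the MM, $U$ has no monotone factorization, and its law is not a limit of laws that have one.*

**Proof.** Positive association and (3.1) are both preserved under limits, so it suffices to violate one of them.

If $\theta<0$ and $I=[n]\setminus\{1\}$, then $\sum_{j\in I}x_j-a_I=(e^{-\theta}-1)E_I|U|>0$, and Lemma 1 applies.

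Now let $\theta\ge0$. After multiplication by $\psi$, inequality (3.1) reads
$$e^{-2\theta}\binom n2P(\{1,2\}\not\subseteq U)\le E(|U|-1)_+ .$$
At $\theta=0$, the probability equals $2/n-1/(n(n-1))$ and the expectation equals $n-2+1/n!$. Increasing $\theta$ makes $|U|$ stochastically smaller, and $U$ is uniform given its size. So the probability increases and the expectation decreases. The inequality would therefore imply
$$e^{-2\theta}\big(n-\tfrac32\big)\le n-2+\tfrac1{n!}\le n-\tfrac{11}6 .$$
However, the left side is at least $(1-\frac1{3n})(n-\frac32)>n-\frac{11}6$. □

At the single point $\theta=0$, the two events in the proof of Lemma 1 are independent, and the conclusion can also be derived from this fact and the inequality of [8]. The margin obtained in that way is factorially small.

### 3.2. Generalized Mallows model

**Theorem 3.** *Assume (2.2) and let $n$ be large. If $\Lambda\ge n+5$, then $U$ is not positively associated. In particular, it has no monotone factorization.*

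**Proof.** Choose $i$ with the smallest $x_i$. Then $\sum_{j\ne i}x_j\ge(1-1/n)(n+5)>n+3$. Apply Lemmas 1 and 2. □

The next section proves a converse under (2.2). The following example shows that the bound in (2.2) cannot be relaxed there to $\log n+C$ for a large constant $C$.

**Example 1.** Let $\theta_1=\theta_2=\theta_3=0$ and $\theta_j=\log n+C$ for $j>3$, with $C>0$. Then $\Lambda<4$. The sets not contained in $\{1,2,3\}$ contribute at most $8\sum_{k\ge1}(k+3)!\,e^{-Ck}/k!$ to $\psi$. As $C\to\infty$, the law of $U\cap\{1,2,3\}$ therefore tends, uniformly in $n$, to that of the MM with three items and $\theta=0$. A monotone factorization of $U$ gives one of $U\cap\{1,2,3\}$. By Theorem 2, none exists once $C$ exceeds an absolute constant.

## 4. Factorizing the generalized Mallows model

**Theorem 4.** *Assume (2.2) and let $n$ be large. If $2/(\kappa\log n)\le\delta<1$ and $\Lambda\le(1-\delta)n$, then $U$ has a monotone factorization with $n+\lceil1/\delta\rceil+4$ factors. In particular, $U$ is positively associated.*

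Note that individual $\theta_j$ may be negative. The proof occupies this section.

By (2.1) and (2.3), the law of $U$ is a signed mixture of product laws indexed by $t>-1$. We split the range of $t$ in three. The upper part is a true mixture. The lower part is replaced by rare events that produce small sets. The middle part is generated item by item and absorbs all the errors.

The threshold comes from the pairs. Our monotone rule for producing pairs also produces singletons, and these must be sent to $\varnothing$. They use up a fraction at most about $(1+\delta)\Lambda/n$ of the mass available there.

We set $\ell=\log n$ and
$$N=n(1-\ell^{-3}),\quad M=n/10,\quad L=\ell^2,\quad K=\lceil\ell^3\rceil,\quad q=\lceil1/\delta\rceil+2 .$$
Thus $q\le\kappa\ell/2+3$ and $\delta\ge2/\ell$. A quantity is *negligible* if it is $O(n^{-c})$ for every $c$. All estimates are uniform in $\delta$ and the $\theta_j$.

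The factors are independent uniform variables $\xi_1,\dots,\xi_n,\eta_0,\dots,\eta_{q+1}$. For $t>0$ let
$$U_t=\Big\{j:\xi_j>\frac1{1+tx_j}\Big\},\qquad \Pi(t)=\prod_j(1+tx_j).$$
The set $U_t$ is nondecreasing in $\xi$ and in $t$, and $P(U_t=V)=t^{|V|}x_V/\Pi(t)$.

### 4.1. Splitting the partition function

Write $S(k)=S_1(k)+S_2(k)+S_3(k)$ for the parts of the integral (2.3) over $(-1,L)$, $(L,N)$ and $(N,\infty)$.

**Lemma 3.** *For $0\le k\le n$ the following hold.*

1. *$S_2(k)\ge e^{-L-2}$ and $|S_1(k)|\le L^k$.*
2. *If $k\le3$, then $S_2(k)$ and $S_3(k)$ are negligible.*
3. *If $k\ge3$, then $S_1(k)>0$ and $S_1(k+1)\le2LS_1(k)$.*
4. *If $k>K$, then $S_1(k)/S_2(k)$ is negligible.*
5. *$S_3(k)/S_2(k)\le e^{o(n)}$.*

**Proof.** For part 1, integrate over $(L,L+1)$ to get the first bound, and use $|t|\le L$ for the second. In part 2 both integrals are $O(L^3e^{-L})$.

For part 3, the integral over $(-1,0)$ is at most $1/4$ in absolute value. The integral over $(0,L)$ is at least $\int_1^Lt^3e^{-t-1}dt\ge2$. Hence $S_1(k)$ lies between $7/8$ and $9/8$ times the integral over $(0,L)$, and that integral grows by a factor at most $L$ when $k$ increases by one.

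For part 4, integration over $(k/2,k/2+1)$ gives $S_2(k)\ge(k/2)^ke^{-k/2-2}$. The ratio is thus at most $e^2(2\sqrt e\,L/k)^k\le e^22^{-K}$.

The ratio in part 5 increases with $k$. At $k=n$ it is at most $n!\,e^{N+1}/(N-1)^n=e^{o(n)}$. □

Let $\rho(t)=e^{-t-1}\Pi(t)/\psi$, so that $\int_{-1}^\infty\rho=1$, and put $\alpha=\int_{-1}^N\rho$.

**Lemma 4.** $0<\alpha\le e^{-\sqrt n}$.

**Proof.** We have $\psi\alpha=\sum_V(S_1+S_2)(|V|)\,x_V$. The terms with $|V|\ge2$ are positive by Lemma 3. The others add up to $1-S_3(0)-S_3(1)\Lambda>0$.

Let $N_1=(N+n)/2$. On $[0,N_1+1]$,
$$(\log\rho)'(t)\ge-1+\frac n{t+n^{1-\kappa}}\ge\frac1{4\ell^3}.$$
Therefore $\rho(N_1)\le\int_N^\infty\rho\le1$ and $\rho(N)\le e^{-n/(8\ell^6)}$. For $-1<t<0$ we have $|\rho(t)|\le e^2\rho(-t)$. It follows that $\alpha\le(N+e^2)\rho(N)\le e^{-\sqrt n}$. □

Let $\tau$ be a nondecreasing function of $\eta_0$ that equals $N$ with probability $\alpha$ and has density $\rho$ on $(N,\infty)$. Then
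$$P(\tau>N,\ U_\tau=V)=S_3(|V|)\,x_V/\psi. \tag{4.1}$$
Define the event $G_0=\{\tau=N\}$.

### 4.2. Generating the small sets

Partition $[n]$ into blocks $B_1,\dots,B_q$, each of size at least $\lfloor n/q\rfloor$. Put
$$W_r=U_N\setminus B_r\quad(1\le r\le q),\qquad W_{q+1}=U_M .$$
All these sets are nondecreasing in $\xi$ and contained in $U_N$. The first $q$ will supply the pairs, and the last will supply the sets of sizes $3$ to $K$.

Define
$$c(V)=\begin{cases}1/(q-2),&|V|\le1,\\ 1/\#\{r:B_r\cap V=\varnothing\},&|V|=2,\\0,&|V|\ge3,\end{cases}\qquad f(k)=\begin{cases}S_1(3)M^{-3},&k\le2,\\S_1(k)M^{-k},&3\le k\le K,\\0,&k>K.\end{cases}$$
Both functions take values in $[0,1]$ and are nonincreasing, the second by Lemma 3(3). Let $b=S_1(2)-S_1(3)/M$, which lies in $(0,1]$, and let $\Pi_r=\prod_{j\notin B_r}(1+Nx_j)$. We define
$$\varphi_r(V)=\frac{\Pi_r}{\psi}\,\frac{b\,c(V)}{N^2}\quad(1\le r\le q),\qquad \varphi_{q+1}(V)=\frac{\Pi(M)}\psi\,f(|V|),$$
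and $G_r=\{\eta_r<\varphi_r(W_r)\}$ for $1\le r\le q+1$. We call $G_0,\dots,G_{q+1}$ the *triggers*. They are decreasing events, and they are independent given $\xi$.

**Lemma 5.** *Every $\varphi_r$ is at most $e^{-n/2}$. Moreover,*
$$\sum_{r=1}^{q+1}P(G_r,\ W_r=V)=m(|V|)\,x_V/\psi, \tag{4.2}$$
*where $m(k)=S_1(k)$ for $2\le k\le K$, $m(k)=0$ for $k>K$, and*
$$m(0)+m(1)\Lambda\le1-\delta^2/2. \tag{4.3}$$

**Proof.** We have $\psi\ge S(n)x_{[n]}\ge\frac13(n/e)^nx_{[n]}$. By (2.2), $1+Nx_j\le nx_j$, $1+Mx_j\le nx_j/5$ and $nx_j\ge n^\kappa$. Hence
$$\Pi_r/\psi\le3\exp(n-\kappa\ell|B_r|),\qquad \Pi(M)/\psi\le3(e/5)^n .$$
Since $\kappa\ell|B_r|\ge(2-o(1))n$, both bounds are below $e^{-n/2}$.

For $r\le q$, the term in (4.2) equals $b\,c(V)N^{|V|-2}x_V/\psi$ if $V\cap B_r=\varnothing$, and zero otherwise. The last term equals $f(|V|)M^{|V|}x_V/\psi$. Adding them gives the stated values of $m(k)$ for $k\ge2$, together with
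$$m(1)=\frac{q-1}{q-2}\,\frac bN+\frac{S_1(3)}{M^2},\qquad m(0)=\frac q{q-2}\,\frac b{N^2}+\frac{S_1(3)}{M^3}.$$
As $(q-1)/(q-2)\le1+\delta$, we obtain
$$m(0)+m(1)\Lambda\le(1-\delta^2)\,n/N+O(1/n)=1-\delta^2+O(\ell^{-3}).$$
This proves (4.3), because $\delta^2\ge4\ell^{-2}$. □

### 4.3. Assembling the factors

Suppose for the moment that $W_0$ is another nondecreasing function of $\xi$ with $W_0\subseteq U_N$. The factorization is given by Algorithm 1.

> **Algorithm 1: The set of unfixed points as a function of the factors**
>
> 1. If no trigger occurs, let $U^*=U_\tau$.
> 2. If exactly one trigger $G_r$ occurs, $0\le r\le q+1$, let $U^*=W_r$.
> 3. If two or more triggers occur, let $U^*=\varnothing$.
> 4. Return $U^*$ if $|U^*|\ge2$, and $\varnothing$ otherwise.

This map is nondecreasing. Raising the factors can only switch triggers off. Within each case $U^*$ is nondecreasing, and between the cases we have $\varnothing\subseteq W_r\subseteq U_N\subseteq U_\tau$. Step 4 preserves inclusion.

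It remains to choose $W_0$. Let $O_r$ be the event that $G_r$ is the only trigger that occurs, and let $O$ be the event that none occurs. Put $\nu_0(V)=S_2(|V|)x_V/\psi$. For $|V|\ge2$ define
$$\nu(V)=\frac{S(|V|)x_V}\psi-P(O,\ U_\tau=V)-\sum_{r\ge1}P(O_r,\ W_r=V).$$
Let $\nu(V)=\nu_0(V)$ for singletons, and choose $\nu(\varnothing)$ so that $\sum_V\nu(V)=P(O_0)$. None of these quantities depends on $W_0$. Suppose that
$$P(O_0,\ W_0=V)=\nu(V)\qquad\text{for all }V. \tag{4.4}$$
Then the output of Algorithm 1 satisfies (2.1) for $|V|\ge2$. It is never a singleton, so it satisfies (2.1) for every $V$.

**Lemma 6.** *We have $\nu(V)\ge\nu_0(V)$ for all $V$, and $\nu(V)\le(1+n^{-3})\nu_0(V)$ for $V\ne\varnothing$.*

**Proof.** Let $k=|V|\ge2$. By (4.1) and (4.2), $\nu(V)-\nu_0(V)$ is the sum of the three nonnegative terms
$$\mathbb 1_{k>K}\,S_1(k)\,x_V/\psi,$$
$$P(\tau>N,\ U_\tau=V,\ \text{some trigger occurs})\le(q+1)e^{-n/2}S_3(k)\,x_V/\psi,$$
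$$\sum_{r\ge1}P(G_r\setminus O_r,\ W_r=V)\le(q+1)e^{-\sqrt n}L^K\,x_V/\psi .$$
The two inequalities use Lemmas 4 and 5 and the independence of the $\eta_r$. After division by $\nu_0(V)$, the three terms are negligible by parts 4, 5 and 1 of Lemma 3, respectively.

For the empty set, let $\beta$ be the probability that at least two triggers occur. One of them then has index $r\ge1$, so (4.2) gives
$$\psi\beta\le(q+1)e^{-\sqrt n}\sum_Vm(|V|)x_V\le(q+1)e^{-\sqrt n}\Big(1+\sum_{k=2}^K(Ln)^k\Big).$$
The last bracket is $e^{O(\ell^4)}$, so $\psi\beta$ is negligible. Using $P(O)+\sum_{r\ge0}P(O_r)+\beta=1$, we find
$$\nu(\varnothing)=\frac1\psi-P(O,\ |U_\tau|\le1)-\sum_{r\ge1}P(O_r,\ |W_r|\le1)-\beta-\frac{S_2(1)\Lambda}\psi .$$
By (4.1)–(4.3),
$$\psi\nu(\varnothing)\ge\delta^2/2-S_3(0)-S_3(1)\Lambda-\psi\beta-S_2(1)\Lambda .$$
The subtracted terms and $S_2(0)$ are negligible, whereas $\delta^2/2\ge2\ell^{-2}$. Hence $\psi\nu(\varnothing)\ge S_2(0)$. □

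### 4.4. Chain construction of the remainder

We generate $W_0$ item by item, as the Chain sampler of [11] does. This is also the usual way of factorizing an FKG measure, which Kahn [12] credits to van den Berg. Here the measure is perturbed, so we need monotonicity with a margin.

**Lemma 7.** *There is a nondecreasing function $W_0$ of $\xi$ that satisfies $W_0\subseteq U_N$ and Equation (4.4).*

**Proof.** We choose numbers $t_j(A)>0$ for $j\in[n]$ and $A\subseteq[j-1]$, and use the following rule: if $W_0\cap[j-1]=A$, then $j\in W_0$ exactly when $j\in U_{t_j(A)}$.

The measure $Q=P(O_0,\ \xi\in\cdot)$ has density $\alpha\prod_{r\ge1}(1-\varphi_r(W_r))$, which lies in $[\alpha(1-n^{-3}),\alpha]$. The event $\{W_0\cap[j-1]=A\}$ depends only on $\xi_1,\dots,\xi_{j-1}$. Assume inductively that its $Q$-measure is $\nu\{V:V\cap[j-1]=A\}$. This holds for $j=1$ by the choice of $\nu(\varnothing)$. Since $\nu$ is positive, continuity provides a value $t_j(A)$ that splits the event in the proportions prescribed by $\nu$. After $n$ steps, (4.4) holds.

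Under the uniform measure, the odds of this split are $t_j(A)x_j$. Consequently
$$t_j(A)\,x_j=(1+O(n^{-3}))\,\frac{\nu\{V:V\cap[j]=A\cup\{j\}\}}{\nu\{V:V\cap[j]=A\}} .$$
With $\nu_0$ in place of $\nu$, the quotient equals $x_j\mu_{j,|A|}$. Here $\mu_{j,k}$ is the mean of the probability density
$$g_{j,k}(t)\propto t^ke^{-t}\prod_{i>j}(1+tx_i),\qquad L\le t\le N .$$
The mass $\nu(\varnothing)$ appears only in the denominator for $A=\varnothing$. Lemma 6 therefore gives
$$t_j(A)=\mu_{j,|A|}+O(n^{-2})\quad(A\ne\varnothing),\qquad t_j(\varnothing)\le\mu_{j,0}+O(n^{-2}). \tag{4.5}$$

For $k\le j$, the derivative of $\log g_{j,k}$ lies between $-1$ and $n/t-1$, and so it is at most $1$ on $[N-2,N]$. Thus $g_{j,k}\ge g_{j,k}(t)/e$ on $[t,t+1]$ if $t\le N-1$, and on $[t-1,t]$ otherwise. This shows that $g_{j,k}\le e$.

A density on $[L,N]$ that is bounded by $e$ has mean at most $N-1/(2e)$ and variance at least $1/(12e^2)$. Hence
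$$\mu_{j,k}\le N-\frac1{2e},\qquad \mu_{j,k+1}-\mu_{j,k}=\frac{\operatorname{Var}(g_{j,k})}{\mu_{j,k}}\ge\frac1{12e^2n}.$$
By (4.5), $t_j(A)<N$ for all $A$, and $t_j(A)<t_j(A')$ whenever $A\subsetneq A'$. The first inequality gives $W_0\subseteq U_N$. The second shows, by induction on $j$, that $W_0\cap[j]$ is nondecreasing in $\xi$. □

Algorithm 1 uses $n+q+2=n+\lceil1/\delta\rceil+4$ factors, so Theorem 4 is proved.

**Corollary 1.** *For large $n$, the MM has a monotone factorization whenever $5/\log n\le\theta\le\frac12\log n$. For a fixed real $\theta$, it has one for all large $n$ if and only if $\theta>0$.*

**Proof.** Apply Theorem 4 with $\kappa=1/2$ and $\delta=1-e^{-\theta}$, and Theorem 2. □

## 5. Number of factors

Since factors may be shared among items, one might hope to use far fewer than $n$. We now show that the construction is asymptotically optimal for bounded parameters.

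**Theorem 5.** *For every $\theta_*$ there is a constant $C$ with the following property. If $n\ge3$ and $|\theta_j|\le\theta_*$ for all $j$, then every monotone factorization of $U$ has at least $n-Cn/\sqrt{\log n}$ factors.*

The reason is that sharing factors creates more correlation than the model has. To quantify this we use a variant of Talagrand's correlation inequality [14] for the solid cube.

**Lemma 8.** *Let $A,A'\subseteq(0,1)^d$ be decreasing events and let $0<\varepsilon\le1/e$. Then*
$$\sum_{v=1}^d\operatorname{Cov}\big(P(A\mid\omega_v),P(A'\mid\omega_v)\big)\le256\log(1/\varepsilon)\operatorname{Cov}(\mathbb 1_A,\mathbb 1_{A'})+d\varepsilon .$$

**Proof.** Order the coordinates by independent uniform times and average Equation (2.4). Given that $v$ has time $s$, each other coordinate belongs to $J$ independently with probability $s$.

Fix $v$, $s$ and $u<u'$. Let $D$ be the event, depending on the other coordinates, that $A$ holds at $\omega_v=u$ and fails at $\omega_v=u'$. Define $D'$ from $A'$ in the same way. Then
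$$\partial_v\mathbb 1_A\,\partial_v\mathbb 1_{A'}=P(D\mid\omega_J)\,P(D'\mid\omega_J)\ge0 .$$

Suppose that $P(D),P(D')\ge\varepsilon$ and $s\le s_0=1/(32\log(1/\varepsilon))$. The law conditioned on $D$ has relative entropy at most $\log(1/\varepsilon)$ with respect to the uniform law. The chain rule splits this entropy into one term per coordinate. By convexity, the relative entropy of the marginal on $J$ is at most the sum of the terms indexed by $J$. Its mean is therefore at most $s\log(1/\varepsilon)\le1/32$.

The marginal on $J$ has density $R=P(D\mid\omega_J)/P(D)$. Pinsker's and Jensen's inequalities give $E|R-1|\le1/4$, so
$$P(R<1/2)\le2E(1-R)_+=E|R-1|\le1/4 .$$
The same holds for the density $R'$ obtained from $D'$, and hence $E[RR']\ge1/8$.

It follows that for all $s\le s_0$,
$$E[\partial_v\mathbb 1_A\,\partial_v\mathbb 1_{A'}\mid s,u,u']\ge\tfrac18\big(P(D)P(D')-\varepsilon\big),$$
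since the right side is negative when $P(D)$ or $P(D')$ is below $\varepsilon$. The average of $\frac12P(D)P(D')$ over $u,u'$ is the $v$th covariance in the statement. Integrating over $s\le s_0$ and summing over $v$ proves the lemma. □

**Proof of Theorem 5.** Constants in this proof depend on $\theta_*$. We may assume that $n$ is large and that the factorization has $d\le n$ factors.

The events $A_i=\{i\notin U\}$ are decreasing. By Lemmas 1 and 2 with $\kappa=1/2$, their probabilities $p_i$ are of order $1/n$. For $I=[n]\setminus\{i,j\}$, Equation (2.6) gives $a_I\ge E_I|U|\ge n-2-4e^{\theta_*}$. Therefore, by (2.5) and Lemma 2,
$$\frac{P(A_i\cap A_j)}{p_ip_j}=\frac{1+x_ja_{I\cup\{i\}}}{1+x_ja_I}\le1+O(1/n). \tag{5.1}$$

Let $T_{i,v}$ be the length of the section of $A_i$ in direction $v$. It is a function of the other coordinates, and conditioning on $A_i$ multiplies its law by $T_{i,v}/p_i$. For $z\ge1$ define
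$$F_i(v,z)=P(T_{i,v}<1/z\mid A_i)\le\min\{1,1/(p_iz)\}. \tag{5.2}$$

The sections are initial intervals, so $P(A_i\mid\omega_v=u)=P(T_{i,v}>u)$ for almost every $u$. If $T$ and $T'$ are independent copies of $T_{i,v}$ and $T_{j,v}$, then
$$\operatorname{Cov}\big(P(A_i\mid\omega_v),P(A_j\mid\omega_v)\big)=E[\min(T,T')-TT']=p_ip_j\int_1^\infty F_iF_j\,dz .$$
The last step uses $\min(T,T')-TT'=TT'(\min(1/T,1/T')-1)$ for $T,T'>0$. Lemma 8 with $\varepsilon=n^{-4}$ and Equation (5.1) now give
$$\sum_v\int_1^\infty\sum_{i\ne j}F_iF_j\,dz=O(n\log n). \tag{5.3}$$

For a lower bound we use the subadditivity of entropy [1, Chapter 4]. It states that $\operatorname{Ent}(h)\le\sum_vE\operatorname{Ent}_v(h)$ for bounded $h\ge0$ on a product space. Here $\operatorname{Ent}(h)=E[h\log h]-Eh\log Eh$, and $\operatorname{Ent}_v$ integrates over coordinate $v$ only. With $h=\mathbb 1_{A_i}$ this reads
$$\log\frac1{p_i}\le\sum_vE\Big[\log\frac1{T_{i,v}}\,\Big|\,A_i\Big]=\sum_v\int_1^\infty F_i\,\frac{dz}z. \tag{5.4}$$

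Write $\sum_iF_i=\max_iF_i+Z$. By (5.2), $\int_1^\infty\max_iF_i\,dz/z\le\log n+O(1)$ for each $v$. Moreover $Z^2\le Z\sum_iF_i\le\sum_{i\ne j}F_iF_j$. The Cauchy–Schwarz inequality and (5.3) then give
$$\sum_v\int_1^\infty Z\,\frac{dz}z\le\Big(d\sum_v\int_1^\infty Z^2\,dz\Big)^{1/2}=O\big(n\sqrt{\log n}\big).$$
Summing (5.4) over $i$ yields $n\log n\le d\log n+O(n\sqrt{\log n})$, as required. □

*Rankings and matchings.* For a fixed $\theta>0$, Theorems 4 and 5 show that the least number of factors for the Hamming MM is $(1+o(1))n$. To first order, this is the number of independent terms under the Kendall's-τ distance. The difference is that the ranking model factorizes for every $\theta$.

## 6. Conclusions

The Hamming models do not factorize into independent terms, and we have determined asymptotically when this failure persists with monotone latent factors. For parameters at most $(1-\kappa)\log n$, the threshold is reached when the average of $e^{-\theta_j}$ equals one. When this average stays a fixed distance below one and $n$ is large, one factor per item and a bounded number of shared factors reproduce the law of the unfixed points exactly. For bounded parameters, only $o(n)$ of these factors can be saved.

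Two questions remain open. First, we have not determined the width of the transition. For the MM, our results leave undecided the interval $1/(6n)<\theta<5/\log n$. Second, Theorem 4 is an existence result for large $n$. We have not shown that the thresholds of Lemma 7 can be computed efficiently, which would be needed to use Algorithm 1 as a practical sampler.
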